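# The Minimax Cost of Post-Correcting Bounded Raw Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raw-score martingale posterior samplers simulate scores, whose covariance is the Fisher information $\Sigma$, and must return draws on the scale $\Sigma^{-1}$. We determine how many scores this conversion takes when $\Sigma$ is unknown. Suppose the scores lie in $\mathbb R^p$ and satisfy $S^\top\Sigma^{-1}S\le L$, where $L\ge2p$. For $\varepsilon$ below an absolute constant, $\Theta(L\log(p/\varepsilon))$ independent scores are sufficient, and in the worst case necessary, to return one draw within total variation $\varepsilon$ of $N_p(0,\Sigma^{-1})$. The optimal sampler solves one randomized convex problem and needs no bound on the condition number. In contrast, any sampler that computes a matrix and then draws a centered Gaussian needs $\Omega(L/\varepsilon)$ scores in the worst case. This class includes the large-sample limit of the hybrid sampler of Xu, Chen and Jiang with simulation-based calibration. For $L\ge6p$, the lower bounds hold in a stratified von Mises model with unknown stratum frequencies, even under adaptive simulation.

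## 1 Introduction

Predictive resampling quantifies uncertainty by simulating from a fitted model. For a regular parametric model with maximum likelihood estimator $\theta_{n,0}$, its first-order target is the Bernstein–von Mises law
$$
\sqrt n(\theta-\theta_{n,0})\sim N_p(0,\Sigma^{-1}),\qquad \Sigma=I(\theta_{n,0}).
$$
Simulated scores have covariance $\Sigma$. A score-driven sampler must therefore invert a covariance at some stage.

Martingale posteriors were introduced by Fong, Holmes and Walker (2023). Fong and Yiu (2026) precondition every update by the inverse information, while Cui and Walker (2025) study martingales driven by the score alone. Xu, Chen and Jiang (2026) postpone the inversion to a terminal linear correction, with a matrix that can be estimated from the simulated scores. Their Bernstein–von Mises bound contains the estimation error of this matrix, which decays like the inverse square root of the number of scores.

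We ask how far the terminal correction can be improved. Let $M$ be the total number of scores, and let $L$ bound the leverage $S^\top\Sigma^{-1}S$. We prove three results.

1. A nonlinear correction has total variation error at most $Cp\,e^{-cM/L}$.
2. For $L\ge2p$ and small $\varepsilon$, every sampler needs $M\ge cL\log(p/\varepsilon)$ to have worst-case error $\varepsilon$. The cost is thus determined up to absolute constants, jointly in $p$, $L$ and $\varepsilon$.
3. For $L\ge2p$, every sampler whose output is conditionally a centered Gaussian has worst-case error at least $c\min(1,L/M)$. A better matrix estimator therefore cannot reach the optimal rate.

High-accuracy sampling from noisy inputs is a known phenomenon. It appears in Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Lou, Bresler and Pananjady (2024) use signed kernels to obtain exponentially accurate reductions between location models, where plug-in reductions have polynomial error.

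The closest general result we know is that of Chen, Chewi, Daskalakis and Rakhlin (2026). With sub-exponential stochastic gradients of scale $\sigma$, they sample an $\alpha$-strongly log-concave law of condition number $\kappa$ in $\widetilde O((\kappa\sqrt p+\sigma^2/\alpha)\operatorname{polylog}(1/\varepsilon))$ queries. This is relevant because $SS^\top x$ is a stochastic gradient of $x^\top\Sigma x/2$. Their upper bound carries several logarithmic factors, and their lower bounds do not depend on the dimension. Our problem is narrower, and for it we obtain the exact order.

For Gaussian sampling from *exact* matrix–vector products, nearly matching bounds are due to Chewi et al. (2024) and Zhou and Suzuki (2026). Simulated scores do not supply such products.

Our construction borrows two ideas: sampling by perturbed optimization (Papandreou and Yuille, 2010), and the product identity behind Poisson estimators (Wagner, 1988). The lower bound uses moment matching, as in Wu and Yang (2016), and amplification over independent coordinates, which also appears in Zhou and Suzuki (2026). The new ingredients are two scalar randomizations that make the Poisson identity realizable by probability laws, up to an exponentially small error.

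Section 2 defines the sampler. Section 3 states the guarantees, and Section 4 discusses their limits. Complete proofs are in the Appendix.

## 2 Methodology

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. We write $\varphi_V$ and $\Phi_V$ for the density and distribution function of $N(0,V)$, and omit the subscript when $V=1$.

### 2.1 Score-Based Samplers

**Assumption 1 (Bounded leverage).** The score $S\sim P$ has mean zero and covariance $\Sigma\succ0$, and $S^\top\Sigma^{-1}S\le L$ almost surely.

Let $\mathcal P(p,L)$ be the class of such laws on $\mathbb R^p$. Taking expectations shows that $L\ge p$.

A *sampler with budget $M$* is a randomized function $X$ of $M$ independent draws from $P$. It is not otherwise told $P$. Its error is $d_{\rm TV}\{\mathcal L(X),N_p(0,\Sigma^{-1})\}$, where $\mathcal L(X)$ averages over the scores and the internal randomness. Let $M^*(p,L,\varepsilon)$ be the least budget for which some sampler has error at most $\varepsilon$ on all of $\mathcal P(p,L)$. Only scores are counted as cost.

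A sampler has *Gaussian output* if $X=\widehat\Omega^{1/2}G$. Here $\widehat\Omega\succeq0$ is any randomized function of the scores, and $G\sim N_p(0,I_p)$ is independent of $\widehat\Omega$.

### 2.2 Two Scalar Randomizations

A Poisson process with finite intensity $\Lambda$ satisfies $\mathbb E\prod_j\{1+h(u_j)\}=\exp\int h\,d\Lambda$ for bounded $h$. This suggests letting each score change the output law by exactly a first-order derivative, with no higher-order terms. We need one such device for adding variance and one for adding precision.

**Lemma 1 (Variance marks).** *There is a random pair $(\xi,K)\in\mathbb R\times[0,\infty)$ with $\mathbb EK\le1/16$ and $\mathbb P(K\ge k)\le Ce^{-ck}$ such that, for all $V\ge C$,*
$$
\Big\|\mathbb E\big[\varphi_{V+1-K}(\cdot-\xi);\,K<V+1\big]-\big(\varphi_V+\tfrac12\varphi_V''\big)\Big\|_{L^1}\le Ce^{-cV}.
$$

**Lemma 2 (Random response).** *There is a smooth function $R:\mathbb R^2\to\mathbb R$ with the following properties.*

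*(i) If $|a|\le1/4$ and $g\sim N(0,1)$, then $R(a,g)$ has density $\varphi-a\varphi'+\frac12\varphi''$.*

*(ii) For all $a,g$, we have $R(-a,-g)=-R(a,g)$, $|\partial_gR|\le16$, and $\beta(g)\le\partial_aR\le4$, where $\beta(g)=\{1+(2+16|g|)^2\}^{-1}$.*

Both objects are constructed in Appendix A.1. Neither depends on the model or the dimension.

### 2.3 The Nonlinear Post-Corrected Sampler

The first batch of scores below produces an almost exactly Gaussian vector. The second batch inverts the covariance. The inversion injects noise of its own, so the matrix $D$ is withheld from the first step.

**Algorithm 1.** *Input: a budget $M$ and independent scores $S_1,\dots,S_M$.*

1. Put $N=M/2$. Draw independent $J_1\sim\mathrm{Poi}(7N/8)$ and $J_2\sim\mathrm{Poi}(N/8)$. If $J_1+J_2>M$, return $0$.
2. Set $v_i=S_i/\sqrt N$ for $i\le J_1$ and $u_j=S_{J_1+j}/\sqrt N$ for $j\le J_2$. Independently draw marks $(\xi_i,K_i)$ as in Lemma 1 and $g_j\sim N(0,1)$.
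3. Set $D=\sum_ju_ju_j^\top$ and $\Gamma=\sum_i(1-K_i)v_iv_i^\top-D$. Unless both are positive definite, return $0$.
4. Draw $Y\sim N_p(\sum_i\xi_iv_i,\Gamma)$.
5. Return the solution $X$ of
$$
\sum_ju_j\,R(8u_j^\top X,g_j)=Y.\tag{1}
$$

By Lemma 2(ii), the left side of (1) is the gradient of a smooth, strongly convex function of $X$. The solution therefore exists and is unique. For posterior sampling, one simulates all scores at $\theta_{n,0}$ and returns $\theta_{n,0}+X/\sqrt n$.

## 3 Theoretical Guarantees and Lower Bounds

### 3.1 Exponentially Accurate Calibration

**Theorem 1 (Upper bound).** *For all $p,M\ge1$ and every $P\in\mathcal P(p,L)$, the output of Algorithm 1 satisfies*
$$
d_{\rm TV}\{\mathcal L(X),N_p(0,\Sigma^{-1})\}\le Cp\,e^{-cM/L}.
$$

*Proof sketch.* The full proof is in Appendix A.2. We reveal the Poisson points over a unit time interval and replace the unrevealed points by their mean effect. The arrival of a point and the removal of its mean effect then cancel almost exactly. In the first batch, the residual is controlled by Lemma 1. In the second, the cancellation is exact where $|8u^\top X|\le1/4$, and Gaussian concentration controls the rest. ∎

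The algorithm does not use $L$, so the bound holds with the smallest valid $L$.

### 3.2 Lower Bounds

**Theorem 2 (Minimax cost).** *Let $L\ge2p$. Every sampler with budget $M$ has error at least $ce^{-CM/L}$ at some $P\in\mathcal P(p,L)$. Moreover, there is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$
cL\log(p/\varepsilon)\le M^*(p,L,\varepsilon)\le CL\log(p/\varepsilon).
$$

*Proof sketch.* The full proof is in Appendix A.3. Let each coordinate direction appear with probability $a_i/L$, where $a_i\in[1,2]$. A finite difference in $a_i$, of order a large multiple of $1+M/L$, nearly annihilates the law of the scores. It leaves a much larger trace in the target law. One coordinate gives the factor $\log(1/\varepsilon)$, and summing over coordinates gives $\log p$. ∎

**Theorem 3 (Gaussian output and pooling).** *Let $L\ge2p$.*

*(i) Every sampler with budget $M$ and Gaussian output has error at least $c\min(1,L/M)$ at some $P\in\mathcal P(p,L)$.*

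*(ii) There is an absolute constant $\varepsilon_1>0$ with the following property. If a sampler returns $B$ vectors whose joint law is within $\varepsilon_1$ of $N_p(0,\Sigma^{-1})^{\otimes B}$ for every $P\in\mathcal P(p,L)$, then $M\ge cBL$.*

*Proof sketch.* The full proof is in Appendix A.4. A scale mixture of centered Gaussians is close to a Gaussian only if a bounded transform of its random variance has small mean squared error. Both parts then follow from a two-point bound. ∎

Independent runs of Algorithm 1 give $B$ draws with joint error $\varepsilon\le\varepsilon_0$ from $O(BL\log(pB/\varepsilon))$ scores. By part (ii), pooling scores across draws can save at most the logarithmic factor when the draws must be jointly accurate.

**Specialization to von Mises models.** Let $L\ge6p$, $\ell=L/3$ and $a\in[1,2]^p$. An observation is a pair $(O,\omega)$. The stratum $O$ equals $i\in\{1,\dots,p\}$ with probability $a_i/\ell$ and is otherwise $0$. Given $O=i\ge1$, the angle $\omega$ is von Mises with mean $\theta_i$ and concentration $1$. Given $O=0$, it is uniform.

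With $e_0=0$, the score and the information are
$$
s=\sin(\omega-\theta_O)\,e_O,\qquad I(\theta)=\frac{A}{\ell}\operatorname{diag}(a),\qquad A=\frac{I_1(1)}{I_0(1)}>\frac13,
$$
where $I_0,I_1$ are modified Bessel functions. The leverage is at most $\ell/A\le L$. The score is bounded, and the information is constant and nonsingular, so the local regularity assumption of Xu, Chen and Jiang holds.

Suppose the frequencies $a$ can be learned only through $M$ simulated observations. The law of $O$ does not depend on $\theta$. Neither the score function nor the law of $\omega$ given $O$ depends on $a$. A sampler that simulates at adaptively chosen parameters, and evaluates the score and its derivatives freely, is therefore a randomized function of $M$ independent labels $O$. Up to a known rescaling of the output, this is the experiment analyzed in Appendices A.3 and A.4. The lower bounds thus cover arbitrary predictive recursions in this model.

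In particular, consider the hybrid sampler of Xu, Chen and Jiang with a calibration matrix $\widehat I$ pooled from $B$ paths of depth $M_0$ and regularized to be invertible. Fix $B$ and $M_0$ and let $n\to\infty$. The simulated displacement is $O(1/n)$, so it vanishes on the $\sqrt n$ scale and the limit has Gaussian output. By Theorem 3(i), its worst-case error is at least $c\min\{1,L/(BM_0)\}$. Replacing $\widehat I$ by any other function of the same simulations leaves this bound in force.

### 3.3 Bernstein–von Mises Calibration

**Corollary 1.** *Fix a regular $p$-dimensional model. Suppose that on a compact neighborhood $\Theta_0$ of $\theta^*$ the score has mean zero and norm at most $s_0$, and $I(\theta)$ is Lipschitz with $I(\theta)\succeq\lambda_0I_p\succ0$. Suppose also that $\theta_{n,0}-\theta^*=O_p(n^{-1/2})$. Run Algorithm 1 at $\theta_{n,0}$ with $M\ge C(s_0^2/\lambda_0)\log(pn)$, and put $\theta=\theta_{n,0}+X/\sqrt n$. Then*
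$$
d_{\rm TV}\Big[\mathcal L\{\sqrt n(\theta-\theta_{n,0})\mid\text{data}\},\,N_p\{0,I(\theta^*)^{-1}\}\Big]=O_p(n^{-1/2}).
$$

*Proof.* With probability tending to one, $\theta_{n,0}\in\Theta_0$, and then Assumption 1 holds with $L=s_0^2/\lambda_0$. Theorem 1 bounds the distance to $N_p\{0,I(\theta_{n,0})^{-1}\}$ by $Cn^{-1/2}$. By Pinsker's inequality and the Lipschitz condition, this Gaussian is within $O_p(n^{-1/2})$ of $N_p\{0,I(\theta^*)^{-1}\}$. ∎

With the pooled estimator, the bound of Xu, Chen and Jiang reaches the rate $n^{-1/2}$, for smooth test functions, at order $n$ simulated scores. Corollary 1 reaches it in total variation with order $\log n$ scores per draw.

## 4 Concluding Remarks

For bounded-leverage scores with $L\ge2p$, the worst-case cost of one calibrated draw is logarithmic in the accuracy. A matrix correction followed by a Gaussian draw has polynomial cost. Closing this gap requires changing the form of the correction.

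Several qualifications apply. The lower bounds concern information that must be learned from scores. They do not apply when it is known in closed form, as in the basic von Mises–Fisher model, and observed data reused for calibration count toward $M$. Algorithm 1 targets the Bernstein–von Mises Gaussian and does not reproduce finite-sample skewness. Our constants are not optimized, and the constant in the exponent is very small, so we make no claim of practical speed.

For $B$ jointly accurate draws, a logarithmic gap remains between $BL$ and $BL\log(pB/\varepsilon)$. We do not know whether order $L\{B+\log(p/\varepsilon)\}$ scores suffice.

## A Appendix

### A.1 Auxiliary Results

**Proof of Lemma 1.** The function $\nu_k=\varphi_{k-1}+\frac12\varphi_{k-1}''$ has integral one and is annihilated by the heat operator $\mathcal H=\partial_k-\frac12\partial_x^2$. We modify it outside a cone so that it solves a heat equation with a nonnegative source. This source will be the law of $(\xi,K)$.

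Let $b\le1/64$ be a sufficiently small absolute constant. For $k\ge k_0=b^{-2}$, use the coordinates of the classical Appell transform, $z=x/(bk)$ and $\tau=1/(b^2k)\in(0,1]$. Direct differentiation gives
$$
\mathcal H\{\varphi_k(x)W(z,\tau)\}=-\frac{\varphi_k(x)}{b^2k^2}\Big(W_\tau+\tfrac12W_{zz}\Big).\tag{2}
$$
Hence $\rho=\nu_k/\varphi_k$ satisfies $\rho_\tau+\frac12\rho_{zz}=0$. Explicitly,
$$
\rho=(1-s)^{-1/2}e^{-r}\Big(1+\frac{r-s/2}{1-s}\Big),\qquad s=b^2\tau,\quad r=\frac{b^2z^2}{2(1-s)}.
$$
Its expansion at $(r,s)=(0,0)$ has no linear terms, so
$$
|\rho-1|+|\rho_z|\le Cb^4\qquad\text{for }|z|\le8,
$$
with $C$ independent of $b$. The derivative $\partial_r\rho$ has the sign of $3s/2-r$, which is negative for $|z|\ge2$. Therefore $0\le\rho\le1+Cb^4\le1+b^3$ for all $z$.

Define
$$
\eta(z)=\sin^2\big(\min\{(|z|-1)_+,\pi/2\}\big),\qquad\chi(z)=1-\eta(z/3).
$$
Both functions have Lipschitz derivatives, and $\eta''\ge-2\eta$ almost everywhere. We have $\eta=0$ for $|z|\le1$ and $\eta=1$ for $|z|\ge3$. Also $\chi=1$ for $|z|\le3$ and $\chi=0$ for $|z|\ge8$. Put
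$$
W=1+\chi\,(\rho-1)-\tfrac12b^3e^{2(\tau-1)}\eta,\qquad w(x,k)=\varphi_k(x)W(z,\tau).
$$
Then $W=\rho$ for $|z|\le1$, and $|W-1|\le b^3$ everywhere. For small $b$, almost everywhere,
$$
\begin{aligned}
-\big(W_\tau+\tfrac12W_{zz}\big)
&=\tfrac12b^3e^{2(\tau-1)}\big(2\eta+\tfrac12\eta''\big)-\chi'\rho_z-\tfrac12\chi''(\rho-1)\\
&\ge\tfrac12e^{-2}b^3\eta-Cb^4\mathbf 1\{3\le|z|\le8\}\ \ge\ 0 .
\end{aligned}
$$
By (2), $\mathcal Hw\ge0$. The measure
$$
\mu=(1-b^3)\delta_{(0,0)}+\{w(x,k_0)-(1-b^3)\varphi_{k_0}(x)\}\,dx\,\delta_{k_0}(dk)+\mathbf 1\{k>k_0\}\,\mathcal Hw\,dx\,dk
$$
is therefore nonnegative. Since $w$ and the derivatives appearing above have Gaussian decay in $x$, Duhamel's formula gives
$$
\int_{\{K<k\}}\varphi_{k-K}(x-\xi)\,\mu(d\xi,dK)=w(x,k),\qquad k>k_0.\tag{3}
$$

Now $w(x,k)=\nu_k(x)$ for $|x|\le bk$, and $\int_{|x|>bk}\varphi_k\le e^{-b^2k/2}$. Consequently
$$
\|w(\cdot,k)-\nu_k\|_{L^1}\le2e^{-b^2k/2}.\tag{4}
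$$
Integrating (3) in $x$ and letting $k\to\infty$ shows that $\mu$ is a probability measure. Since $\rho-W\le2b^3$, we also get, for $k>k_0$,
$$
\mu(K\ge k)=\int\{\nu_k-w(\cdot,k)\}\le2b^3e^{-b^2k/2}.
$$
For $0<k\le k_0$ the left side equals $b^3$, so the same upper bound holds. Hence $\mathbb EK\le4b\le1/16$. Equations (3) and (4) with $k=V+1$ complete the proof. ∎

**Proof of Lemma 2.** For $|a|\le1/2$, let
$$
f_a(x)=\big(\varphi-a\varphi'+\tfrac12\varphi''\big)(x)=\tfrac12(1+2ax+x^2)\varphi(x).
$$
This is a density with distribution function $F_a(x)=\Phi(x)-(a+x/2)\varphi(x)$. It satisfies
$$
\tfrac14(1+x^2)\le f_a(x)/\varphi(x)\le1+x^2.
$$
The quantile map $T(a,g)=F_a^{-1}\{\Phi(g)\}$ is smooth and odd in $(a,g)$. Implicit differentiation gives
$$
\partial_aT=\frac{\varphi(T)}{f_a(T)}\in\Big[\frac1{1+T^2},\,4\Big],\qquad\partial_gT=\frac{\varphi(g)}{f_a(T)}.
$$

We claim that $\partial_gT\le16$. If $|T|\le1$, then $\partial_gT\le4\sqrt e$. If $T\ge1$, then
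$$
1-\Phi(T)\le1-\Phi(g)=1-\Phi(T)+(a+T/2)\varphi(T)\le2T\varphi(T).
$$
In particular $g\le T$. The normal hazard rate is increasing and is at most $1+T\le2T$ at $T$. Thus $\varphi(g)\le4T^2\varphi(T)\le16f_a(T)$. The case $T\le-1$ follows by symmetry.

Since $T(0,0)=0$, we obtain $|T|\le2+16|g|$, and so $\partial_aT\ge\beta(g)$.

Choose a smooth odd function $\alpha$ with $0\le\alpha'\le1$, $|\alpha|\le1/2$, and $\alpha(a)=a$ for $|a|\le1/4$. Set
$$
R(a,g)=T(\alpha(a),g)+a-\alpha(a).
$$
Then $\partial_aR$ is a convex combination of $\partial_aT$ and $1$, and all the stated properties follow. ∎

**Lemma 3 (Poisson matrix concentration).** *Let $P\in\mathcal P(p,L)$ have $\Sigma=I_p$, and put $\delta=L/N$. Let $J\sim\mathrm{Poi}(\lambda N)$ with $\lambda\le1$, and let $u_j=S_j/\sqrt N$. Let $Z_j\ge0$ be copies of a variable $Z$ with a finite exponential moment. Assume that $J$, the $S_j$ and the $Z_j$ are all independent. For every $\alpha>0$,*
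$$
\mathbb P\Big(\Big\|\sum_{j\le J}Z_ju_ju_j^\top-\lambda\,\mathbb EZ\,I_p\Big\|_{\rm op}>\alpha\Big)\le2p\,e^{-c'/\delta},
$$
*where $c'>0$ depends only on $\alpha$ and the law of $Z$.*

*Proof.* For small $h>0$, put $A_j=\pm(h/\delta)Z_ju_ju_j^\top$. Since $\|u_j\|^2\le\delta$, convexity gives $e^{A_j}\preceq I_p+(e^{\pm hZ_j}-1)u_ju_j^\top/\delta$. Therefore
$$
\mathbb Ee^{A_j}\preceq\Big\{1+\frac{\mathbb Ee^{\pm hZ}-1}{N\delta}\Big\}I_p.
$$
For independent symmetric random matrices, $\mathbb E\operatorname{tr}\exp\sum_jA_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{A_j}$ (Tropp, 2012, Lemma 3.4). Apply this given $J$, average over $J$, and use Markov's inequality. Each one-sided deviation then has probability at most
$$
p\exp\big[\{\lambda(\mathbb Ee^{\pm hZ}-1\mp h\,\mathbb EZ)-h\alpha\}/\delta\big].
$$
The term multiplying $\lambda$ is $O(h^2)$, so a small $h$ gives the claim. ∎

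### A.2 Proof of Theorem 1

Replacing every score $S$ by $AS$, with $A$ invertible, replaces the output by $A^{-\top}X$ in law. We may therefore take $\Sigma=I_p$. Put $\delta=L/N=2L/M$. We may assume that $\delta$ is below a small absolute constant, since the theorem is otherwise trivial for large $C$.

The cap in Step 1 is exceeded with probability at most $e^{-M/6}$. We remove it and use an infinite sequence of scores. The $v_i$ and the $u_j$ then form independent Poisson processes. Their intensities $\Lambda_1,\Lambda_2$ are supported on $\{\|u\|^2\le\delta\}$ and satisfy
$$
\int vv^\top\Lambda_1(dv)=\tfrac78I_p,\qquad\int uu^\top\Lambda_2(du)=\tfrac18I_p.
$$
Points at the origin have no effect and are discarded. On the support, $e^{-c/\|u\|^2}\le C\|u\|^2e^{-c/(2\delta)}$, so
$$
\int e^{-c/\|u\|^2}\Lambda_i(du)\le Cp\,e^{-c/(2\delta)},\qquad i=1,2.\tag{5}
$$

Give each point an independent uniform arrival time in $[0,1]$. We use Dynkin's formula for a process that moves deterministically between arrivals. It states that the expected change of a bounded functional, up to a stopping time, is the expected time integral of its derivative along the flow plus the intensity integral of its jumps.

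Below, $G\sim N_p(0,I_p)$ is independent of the marked points, and $\psi\in C_c^\infty(\mathbb R^p)$ satisfies $|\psi|\le1$. Such test functions determine total variation.

**Proposition 1 (First batch).** *Fix a matrix $0\preceq D\preceq I_p/4$, and define $\Gamma$ and $Y$ as in Algorithm 1, with $Y=0$ if $\Gamma\not\succ0$. Then*
$$
\mathbb P(\Gamma\not\succ0)+d_{\rm TV}\{\mathcal L(Y),N_p(0,\tfrac78I_p-D)\}\le Cp\,e^{-c/\delta}.
$$

*Proof.* Define
$$
y_t=\sum_{t_i\le t}\xi_iv_i,\qquad\Gamma_t=\sum_{t_i\le t}(1-K_i)v_iv_i^\top+\tfrac78(1-t)I_p-D.
$$
Then $N_p(y_0,\Gamma_0)$ is the target law, and $(y_1,\Gamma_1)$ is the pair used by the algorithm.

By Lemma 3, outside an event of probability $Cpe^{-c/\delta}$,
$$
\sum_iK_iv_iv_i^\top\preceq\tfrac18I_p,\qquad\sum_{t_i\le t}v_iv_i^\top\succeq\big(\tfrac78t-\tfrac1{16}\big)I_p\quad\text{for }t=0,\tfrac1{16},\dots,1.
$$
By monotonicity between grid points, these inequalities imply $\Gamma_t\succeq\frac38I_p$ for all $t$. Hence the stopping time $\tau=\inf\{t:\lambda_{\min}(\Gamma_t)\le1/4\}$ satisfies $\mathbb P(\tau\le1)\le Cpe^{-c/\delta}$.

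Let $F(y,\Gamma)=\mathbb E\psi(y+\Gamma^{1/2}G)$ for $\Gamma\succeq0$, and $F=0$ otherwise. The derivative of $F$ in the covariance direction $vv^\top$ is $\frac12(v^\top\nabla_y)^2F$. Between arrivals, $\dot\Gamma_t=-\int vv^\top\Lambda_1(dv)$. Dynkin's formula gives
$$
\mathbb EF(y_{\tau\wedge1},\Gamma_{\tau\wedge1})-F(y_0,\Gamma_0)=\mathbb E\int_0^{\tau\wedge1}\!\!\int\Delta_t(v)\,\Lambda_1(dv)\,dt,
$$
where
$$
\Delta_t(v)=\mathbb E_{\xi,K}F\big(y_t+\xi v,\Gamma_t+(1-K)vv^\top\big)-\big\{F+\tfrac12(v^\top\nabla_y)^2F\big\}(y_t,\Gamma_t).
$$

For $t<\tau$, put $V=1/(4\|v\|^2)$. Then $\Gamma_t-Vvv^\top\succeq0$, and $h(r)=F(y_t+rv,\Gamma_t-Vvv^\top)$ satisfies $|h|\le1$. The term subtracted in $\Delta_t(v)$ equals $\int h\,(\varphi_V+\frac12\varphi_V'')$. On $\{K<V+1\}$, the value of $F$ after the jump equals $\int h(r)\varphi_{V+1-K}(r-\xi)\,dr$. Lemma 1 therefore gives
$$
|\Delta_t(v)|\le Ce^{-cV}+\mathbb P(K\ge V+1)\le Ce^{-c/\|v\|^2}.
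$$
The proposition follows from (5) and the bound on $\mathbb P(\tau\le1)$. ∎

**Proposition 2 (Second batch).** *Given the points $(u_j,g_j)$, if $0\prec D\preceq I_p/4$, draw $Y^*\sim N_p(0,\frac78I_p-D)$ and let $X^*$ solve (1) with right side $Y^*$. Otherwise put $X^*=0$. Then*
$$
d_{\rm TV}\{\mathcal L(X^*),N_p(0,I_p)\}\le Cp\,e^{-c/\delta}.
$$

*Proof.* **Step 1: interpolation.** Define
$$
\begin{aligned}
H_t(x)&=\sum_{t_j\le t}u_jR(8u_j^\top x,g_j)+(1-t)x,&D_t&=\sum_{t_j\le t}u_ju_j^\top,\\
A_t&=8\sum_{t_j\le t}\beta(g_j)u_ju_j^\top+(1-t)I_p,&\Omega_t&=(1-t/8)I_p-D_t.
\end{aligned}
$$
The Jacobian of $H_t$ is symmetric and satisfies $\nabla H_t\succeq A_t$ everywhere. Put $c_0=\mathbb E\beta(g)/4$, and let
$$
\mathcal G_t=\{D_t\preceq I_p/4,\ A_t\succeq c_0I_p\},\qquad\tau=\inf\{t\in[0,1]:\mathcal G_t\text{ fails}\}.
$$
All the events $\mathcal G_t$ hold if $D_1\preceq I_p/4$ and $8\sum_{t_j\le1/2}\beta(g_j)u_ju_j^\top\succeq c_0I_p$. These two matrices have means $I_p/8$ and $2c_0I_p$. By Lemma 3, $\mathbb P(\tau\le1)\le Cpe^{-c/\delta}$.

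On $\mathcal G_t$, the map $H_t$ is a diffeomorphism and $\frac58I_p\preceq\Omega_t\preceq I_p$. Set $X_t=H_t^{-1}(\Omega_t^{1/2}G)$. Then $X_0\sim N_p(0,I_p)$. On $\mathcal G_1$, the vectors $X_1$ and $X^*$ have the same conditional law.

Write $\varphi_\Omega$ for the $N_p(0,\Omega)$ density, and define
$$
\Psi(H,\Omega)=\mathbb E\psi\{H^{-1}(\Omega^{1/2}G)\}=\int\psi(x)\det\{\nabla H(x)\}\,\varphi_\Omega\{H(x)\}\,dx.
$$
Since $\psi$ has compact support, $\Psi$ is smooth under perturbations of $\Omega$ and linear perturbations of $H$. Let
$$
\partial_u\Psi=\frac d{dh}\Big|_{h=0}\Psi\big(x\mapsto H(x)+8h\,uu^\top x,\ \Omega+h\,uu^\top\big).
$$
This is linear in $uu^\top$. Between arrivals, $\dot H_t(x)=-x$ and $\dot\Omega_t=-I_p/8$, so the derivative of $\Psi$ along the flow is $-\int\partial_u\Psi\,\Lambda_2(du)$.

An arrival increases $A_t$ and lowers $\Omega_t$ by at most $\delta I_p$, so $\Psi$ is still defined at time $\tau\wedge1$. Dynkin's formula gives
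$$
\big|\mathbb E\Psi(H_{\tau\wedge1},\Omega_{\tau\wedge1})-\mathbb E\psi(G)\big|\le\int_0^1\!\!\int\mathbb E\big[|\Delta_t(u)|;\mathcal G_t\big]\,\Lambda_2(du)\,dt,\tag{6}
$$
where now
$$
\Delta_t(u)=\mathbb E_g\Psi\big(H_t+uR(8u^\top\cdot\,,g),\ \Omega_t-uu^\top\big)-\{\Psi+\partial_u\Psi\}(H_t,\Omega_t).
$$

**Step 2: cancellation along a curve.** Fix $u$ and a state $(H,\Omega)=(H_t,\Omega_t)$ in $\mathcal G_t$. Put $V=1/(2\|u\|^2)\ge2$. Represent $N_p(0,\Omega)$ as the law of $Z_0+Uu$, with independent $Z_0\sim N_p(0,\Omega-Vuu^\top)$ and $U\sim N(0,V)$. Condition on $Z_0$ and define
$$
x(r)=H^{-1}(Z_0+ru),\qquad a(r)=8u^\top x(r).
$$
Then $a'=8u^\top(\nabla H)^{-1}u\in(0,8\delta/c_0]$. Every solution that enters $\Delta_t(u)$ lies on the curve $x(\cdot)$, as we now show.

For the linear perturbation of size $h\ge0$, the solution is $x(r_h)$, where $r_h+ha(r_h)\sim N(0,V+h)$. Thus $r_h$ has distribution function $\Phi_{V+h}\{r+ha(r)\}$. Differentiating at $h=0$, which the compact support of $\psi$ permits, gives
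$$
\Psi+\partial_u\Psi=\mathbb E_{Z_0}\int\psi\{x(r)\}\,Q'(r)\,dr,\qquad Q(r)=\Phi_V(r)+a(r)\varphi_V(r)+\tfrac12\varphi_V'(r).
$$
The signed density $Q'$ has integral one, because $a$ grows at most linearly.

After an arrival $(u,g)$, the solution is $x(r^*)$, where
$$
r^*+R\{a(r^*),g\}=U',\qquad U'\sim N(0,V-1)\text{ independent of }g.
$$
The left side is strictly increasing in $r^*$. Hence
$$
\mathbb P(r^*\le r)=\mathbb P\big(U'-R\{a(r),g\}\le r\big).
$$
If $|a(r)|\le1/4$, Lemma 2(i) shows that $U'-R\{a(r),g\}$ has density $\varphi_V+a(r)\varphi_V'+\frac12\varphi_V''$. In that case $\mathbb P(r^*\le r)=Q(r)$ exactly.

The law of $r^*$ and the signed measure $Q'(r)\,dr$ therefore agree on the interval $\{r:|a(r)|\le1/4\}$. Both have total mass one, and the first is nonnegative. Their difference consequently has total variation norm at most $2\int_{|a|>1/4}|Q'|$. Also,
$$
|Q'(r)|\le C(1+|a(r)|)(1+r^2/V)\varphi_V(r).
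$$
Average over $Z_0$ and note that $x(U)$ has the conditional law of $X_t$ given the state. Then average over the state. The Cauchy–Schwarz inequality yields
$$
\mathbb E\big[|\Delta_t(u)|;\mathcal G_t\big]\le C\Big(\mathbb E\big[(u^\top X_t)^2;\ |u^\top X_t|>\tfrac1{32},\ \mathcal G_t\big]\Big)^{1/2}.\tag{7}
$$

**Step 3: concentration.** Condition on the points $(u_j,t_j)$ with $t_j\le t$, and suppose $D_t\preceq I_p/4$. Then $X_t=X(\mathbf g,G)$ is a function of a standard Gaussian vector, where $\mathbf g=(g_j)$. The set $\mathcal A=\{\mathbf g:A_t\succeq c_0I_p\}$ is symmetric because $\beta$ is even. By Lemma 2(ii), $X$ is odd on $\mathcal A\times\mathbb R^p$.

Let $X$ and $X'$ correspond to two points $(\mathbf g,G)$ and $(\mathbf g',G')$ of this set. Writing $H^{\mathbf g}$ for $H_t$ with marks $\mathbf g$,
$$
\begin{aligned}
c_0\|X-X'\|&\le\|H^{\mathbf g}(X)-H^{\mathbf g}(X')\|\\
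&\le\|G-G'\|+\|H^{\mathbf g'}(X')-H^{\mathbf g}(X')\|\le\|G-G'\|+8\|\mathbf g-\mathbf g'\|.
\end{aligned}
$$
The last step uses $|\partial_gR|\le16$ and $\|\sum_jd_ju_j\|\le\|D_t\|_{\rm op}^{1/2}\|d\|\le\|d\|/2$.

Thus $u^\top X$ is $C\|u\|$-Lipschitz on $\mathcal A\times\mathbb R^p$. Extend it to the whole space with the same Lipschitz constant, and take the odd part of the extension. The result agrees with $u^\top X$ on $\mathcal A\times\mathbb R^p$ and has mean zero. Gaussian concentration gives
$$
\mathbb P(|u^\top X_t|>s,\ \mathcal G_t)\le2\exp(-cs^2/\|u\|^2),\qquad s>0.
$$
The right side of (7) is therefore at most $Ce^{-c/\|u\|^2}$. The proposition follows from (5), (6) and the bound on $\mathbb P(\tau\le1)$. ∎

**Completion of the proof.** As shown in Step 1, $\mathcal G_1$ fails with probability at most $Cpe^{-c/\delta}$. On $\mathcal G_1$ we have $0\prec D\preceq I_p/4$. Given such a second batch, $X$ and $X^*$ are the same function of $Y$ and $Y^*$, unless $\Gamma\not\succ0$. Proposition 1 therefore gives $d_{\rm TV}\{\mathcal L(X),\mathcal L(X^*)\}\le Cpe^{-c/\delta}$. Combining this with Proposition 2 and $\delta=2L/M$ proves Theorem 1. ∎

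### A.3 Proof of Theorem 2

The upper bound on $M^*$ follows from Theorem 1.

For the lower bounds, let $\ell\ge2p$ and $a\in[1,2]^p$. Under $P_a$, a label $O$ equals $i\in\{1,\dots,p\}$ with probability $a_i/\ell$ and is otherwise $0$. Put $S=\pm\sqrt\ell\,e_O$ with an independent fair sign and $e_0=0$. Then $\Sigma=\operatorname{diag}(a)$ and the leverage is at most $\ell$.

The signs carry no information. A sampler is thus a randomized function of $M$ labels, with target $\gamma_a=N_p\{0,\operatorname{diag}(a)^{-1}\}$. We take $\ell=L$ here, and $\ell=L/3$ in the von Mises model. Let $\varepsilon$ bound the sampler's error over all $a$.

**A separating functional.** Put $t=2(1+M/\ell)$, $k=\lceil200t\rceil$ and $\pi_j=2^{-k}\binom kj$. For a function $f$ on $[1,2]$, define
$$
\mathcal Df=\sum_{j=0}^k(-1)^j\pi_jf(1+j/k).
$$
For smooth $f$, this equals $(-2k)^{-k}$ times a weighted average of $f^{(k)}$ over $[1,2]$.

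Let $\psi_0(x)=1-e^{-x^2/2}\in[0,1]$. Its mean under $N(0,1/s)$ is
$$
f_0(s)=1-\sqrt{1-(1+s)^{-1}}=\sum_{j\ge1}b_j(1+s)^{-j},
$$
where $b_j>0$ and $b_1=1/2$. Hence $(-1)^kf_0^{(k)}\ge k!/(6\cdot3^k)$ on $[1,2]$. Using $k!\ge(k/e)^k$,
$$
d:=\mathcal Df_0\ge\tfrac16(6e)^{-k}\ge ce^{-CM/\ell}.\tag{8}
$$
On the other hand, any smooth family of laws $(\mathsf Q_s)_{s\in[1,2]}$ with $\|\partial_s^k\mathsf Q_s\|_1\le(2t)^k$ satisfies
$$
\|\mathcal D\mathsf Q\|_1\le(t/k)^k\le200^{-k}\le d/2.\tag{9}
$$

**Dependence on accuracy.** Take $a=(s,1,\dots,1)$ and $\mathsf Q_s=P_a^{\otimes M}$. The law $P_a$ is affine in $s$, and its derivative has norm $2/\ell$. Thus $\|\partial_s^k\mathsf Q_s\|_1\le(2M/\ell)^k$, and (9) applies.

We have $|\mathbb E_s\psi_0(X_1)-f_0(s)|\le\varepsilon$ for every $s$, where $X_1$ is the first coordinate of the output. Applying $\mathcal D$ gives $d\le\varepsilon+d/2$. By (8),
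$$
\varepsilon\ge ce^{-CM/\ell}.\tag{10}
$$

**Dependence on dimension.** Refine the label $0$ into labels $i'$ of probability $(2-a_i)/\ell$, for $1\le i\le p$, and one remaining label of probability $1-2p/\ell$. Observe $\mathrm{Poi}(t\ell)$ refined labels, and run the sampler on the first $M$ of them after merging the refinements. If there are fewer than $M$, return $0$. By Chebyshev's inequality this adds at most $1/\ell\le1/2$ to the error.

Let $N_i$ be the pair of counts of $i$ and $i'$. These pairs are independent and jointly sufficient for $a$. The law of $N_i$ is $\mathsf Q_{a_i}$, where now
$$
\mathsf Q_s=\mathrm{Poi}(ts)\otimes\mathrm{Poi}\{t(2-s)\}.
$$
Differentiation in $s$ acts on $\mathsf Q_s$ as $t$ times the difference of the two coordinate shifts. Hence $\|\partial_s^k\mathsf Q_s\|_1\le(2t)^k$, and (9) applies again.

Draw $j_1,\dots,j_p$ independently from $\pi$. Set $a_i=1+j_i/k$ and $\sigma_i=(-1)^{j_i}$, and consider
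$$
T=\sum_{i=1}^p\sigma_i\psi_0(X_i).
$$
If $X\mid a\sim\gamma_a$, the summands are independent, lie in $[-1,1]$, and have mean $d$. Hoeffding's inequality gives $\mathbb P(T\le3pd/4)\le e^{-pd^2/32}$.

If instead $X$ is the sampler's output, then $X$ and $a$ are independent given the counts. Given the counts and $X$, the signs $\sigma_i$ are therefore independent, with means $m_i=\mathbb E(\sigma_i\mid N_i)$. The $m_i$ are independent, and $\mathbb E|m_i|=\|\mathcal D\mathsf Q\|_1\le d/2$. Moreover,
$$
T\le\sum_i|m_i|+\sum_i(\sigma_i-m_i)\psi_0(X_i).
$$
Apply Hoeffding's inequality with deviation $pd/8$ to the first sum, and conditionally to the second. This gives $\mathbb P(T>3pd/4)\le2e^{-pd^2/128}$.

The two joint laws of $(a,X)$ are within $\varepsilon+1/2$ in total variation, so
$$
\varepsilon+\tfrac12\ge1-3e^{-pd^2/128}.
$$
For $\varepsilon\le1/4$, this forces $pd^2\le128\log12$. By (8), $\log p\le C(1+M/\ell)$.

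Combining this with (10) gives $\log(p/\varepsilon)\le C_1(1+M/\ell)$ for an absolute constant $C_1$. For $\varepsilon\le\min(1/4,e^{-2C_1})$, we conclude that $M\ge\ell\log(p/\varepsilon)/(2C_1)$. ∎

### A.4 Proof of Theorem 3

Use the family of Appendix A.3, with $a=(1,\dots,1)$ and $a'=(1+h,1,\dots,1)$ for $0<h\le1$. Since $P_a(O=0)\ge1/2$,
$$
\chi^2(P_{a'}\,\|\,P_a)\le(h/\ell)^2(\ell+2)\le2h^2/\ell.
$$
It follows that
$$
d_{\rm TV}(P_{a'}^{\otimes M},P_a^{\otimes M})\le\tfrac12\big(e^{2Mh^2/\ell}-1\big)^{1/2}.\tag{11}
$$

**(i)** Suppose the error is at most $\varepsilon$ at both points, and put $W=\exp(-\widehat\Omega_{11}/2)$. Gaussian output implies
$$
\mathbb E\cos X_1=\mathbb EW,\qquad\mathbb E\cos(\sqrt2X_1)=\mathbb EW^2.
$$
If the first coordinate of the target has variance $1/s$, the corresponding target values are $w(s)=e^{-1/(2s)}$ and $w(s)^2$. Each expectation is within $2\varepsilon$ of its target value. Hence, at both points,
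$$
\mathbb E(W-w)^2=(\mathbb EW^2-w^2)-2w(\mathbb EW-w)\le6\varepsilon.
$$
Take $h^2=\min(1,\ell/M)/4$, so that the right side of (11) is at most $1/2$. The two laws of $W$ then share mass at least $1/2$. The sum of the two mean squared errors is therefore at least $\{w(1+h)-w(1)\}^2/4\ge ch^2$. This gives $\varepsilon\ge c\min(1,\ell/M)$.

**(ii)** Take $h=B^{-1/2}$. The Hellinger affinity of $\gamma_a$ and $\gamma_{a'}$ is
$$
\Big(\frac{2\sqrt{1+h}}{2+h}\Big)^{1/2}\le e^{-ch^2}.
$$
Hence $d_{\rm TV}(\gamma_a^{\otimes B},\gamma_{a'}^{\otimes B})\ge c_1$ for an absolute constant $c_1>0$. Put $\varepsilon_1=c_1/4$. The two output laws are then at least $c_1/2$ apart. By data processing and (11), $e^{2M/(B\ell)}\ge1+c_1^2$, so $M\ge cB\ell$. ∎
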